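# A Short Proof of the Trajectory Characterization of Bisimulation in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro, Panangaden and Precup [2009] showed that repeatedly splitting the states of a Markov Decision Process according to their trajectory distributions yields bisimilarity in the limit. We give a short, self-contained proof. It rests on one lemma: the fixed points of the splitting operator are exactly the bisimulations. No fixed-point theorem is used, and the state space may be infinite. We also prove the accompanying comparisons between bisimulation and trajectory equivalence, under both full and partial observability.

## 1 Introduction

A probabilistic model can be made smaller by merging states that behave alike. One way to compare states is *bisimulation* [Larsen and Skou, 1991; Givan *et al.*, 2003], a recursive condition on single transitions. Another is *trajectory equivalence*, which compares the distributions of whole runs.

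Castro, Panangaden and Precup [2009], cited below as CPP, studied both notions in Markov Decision Processes (MDPs) and their partially observable counterparts (POMDPs). We take as their main theorem the characterization in their Theorems 3.5–3.7. Group the states by their rewards. Split the groups according to the distribution of the rewards and groups seen along a run, and repeat. The limit is a fixed point of the splitting operator $\Gamma$, and it equals bisimilarity.

The only earlier proof we know is that of CPP. Two lemmas decompose reward classes into bisimilarity classes. An induction on trajectory length, with sums over both kinds of class, handles the first round, and a second induction handles later rounds. A fixed-point theorem for complete partial orders then supplies a fixed point, which is shown to be a bisimulation. That theorem requires $\Gamma$ to be continuous, which CPP do not check.

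We make two changes. First, we compute trajectory probabilities only when the observed partition is itself a bisimulation. Each probability is then a single product, so the decomposition lemmas and nested sums disappear. Second, we show directly that the limit is a bisimulation. That it is a fixed point becomes a consequence, so neither order theory nor continuity of $\Gamma$ is needed.

The ingredients are classical. The product formula is the lumpability argument of Kemeny and Snell [1960]. Showing that a limit of approximations is a bisimulation goes back to Hennessy and Milner [1985]. Deng and Du [2011, Prop. 4.4] give a short probabilistic version for one-step refinement with finitely supported distributions. Using their result here would require a second sequence of relations and a comparison with the iterates of $\Gamma$, and the trajectory computation would still remain. We instead run the argument on $\Gamma$ itself. None of these results is assumed below.

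Sec. 2 sets up MDPs and treats trajectories that reveal the state. Sec. 3 proves the main theorem in Lemma 3.2 and Theorem 3.3. Sec. 4 covers POMDPs, and Sec. 5 discusses the scope of the argument.

## 2 Fully Observable Processes

Throughout, $\mathrm{Dist}(X)$ is the set of discrete (countably supported) probability distributions on $X$, and $\delta_x$ is the point mass at $x$. We identify a partition with its equivalence relation $E$, and write $[s]_E$ for the class of $s$.

**Definition 2.1.** An **MDP** consists of a state set $S$, an action set $A$, and maps $P:S\times A\to\mathrm{Dist}(S)$ and $R:S\times A\to\mathrm{Dist}(\mathbb R)$. A **run** from $s_0$ under actions $a_1,\dots,a_k$ is a random sequence $(r_1,s_1),\dots,(r_k,s_k)$. Given the past, $r_i$ and $s_i$ are drawn independently from $R(s_{i-1},a_i)$ and $P(s_{i-1},a_i)$.

**Definition 2.2.** An equivalence relation $E$ on $S$ is a **bisimulation** if $sEt$ implies
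$$R(s,a)=R(t,a)\quad\text{and}\quad P(s,a)(C)=P(t,a)(C)\qquad\text{for all } a\in A,\ C\in S/E. \tag{1}$$
**Bisimilarity**, written $\sim$, is the union of all bisimulations.

**Definition 2.3.** Two states are **trajectory equivalent** if their runs have the same distribution under every finite action sequence.

**Theorem 2.4** (CPP, Theorems 2.6 and 2.7). *Trajectory equivalence implies bisimilarity, and the converse can fail.*

*Proof.* Runs of length one determine $R(s,a)$ and $P(s,a)$, so trajectory equivalence is a bisimulation. Two distinct absorbing states with reward $0$ are bisimilar, but their runs display different states. $\square$

Runs therefore reveal too much. We next let the observer see only the class of each state.

## 3 Trajectory Equivalence Relative to a Partition

**Definition 3.1.** Let $E$ be an equivalence relation on $S$. The **$E$-trajectory** of a run is $(r_1,[s_1]_E),\dots,(r_k,[s_k]_E)$. The equivalence relation $\Gamma(E)$ relates $s$ and $t$ when $sEt$ and their $E$-trajectories have the same distribution under every finite action sequence.

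Taking the two marginals of a trajectory of length one gives
$$s\,\Gamma(E)\,t\ \Longrightarrow\ \text{(1) holds for } s,\ t \text{ and } E. \tag{2}$$
In particular, equality of reward distributions, which CPP include in their definition of $\Gamma$, is automatic.

Let $E_0$ relate $s$ and $t$ when $R(s,a)=R(t,a)$ for all $a$, and put
$$E_{n+1}=\Gamma(E_n),\qquad E_*=\bigcap_{n\ge0}E_n .$$
The $E_n$ decrease by definition. In the notation of CPP, $E_0$ is $\Psi_R$, $E_1$ is $\Psi_R$-trajectory equivalence, and $E_*$ is $\Gamma^*$.

**Lemma 3.2.** *An equivalence relation $E$ is a bisimulation if and only if $\Gamma(E)=E$.*

*Proof.* If $\Gamma(E)=E$, then (2) says that $E$ is a bisimulation.

Conversely, let $E$ be a bisimulation. For classes $C$ and $D$, the numbers $R(u,a)(r)$ and $P(u,a)(D)$ are the same for all $u\in C$. Call them $R(C,a)(r)$ and $P(C,a)(D)$. Start a run at $s$ and put $C_0=[s]_E$. Once $(r_1,C_1),\dots,(r_{i-1},C_{i-1})$ has been seen, the current state lies in $C_{i-1}$, and all members of that class give the next entry the same distribution. By the chain rule,
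$$\Pr\big((r_1,C_1),\dots,(r_k,C_k)\mid s,a_1,\dots,a_k\big)=\prod_{i=1}^k R(C_{i-1},a_i)(r_i)\,P(C_{i-1},a_i)(C_i).$$
This depends on $s$ only through $[s]_E$, so $\Gamma(E)=E$. $\square$

**Theorem 3.3** (Main theorem; CPP, Theorems 3.5–3.7). *In every MDP, $E_*$ equals bisimilarity and is the coarsest fixed point of $\Gamma$. In particular, bisimilar states are $E_n$-equivalent for every $n$.*

*Proof.* *Every bisimulation $E$ is contained in $E_*$.* By (1), $E\subseteq E_0$. If $E\subseteq E_n$, then the $E_n$-trajectory is a function of the $E$-trajectory, so $\Gamma(E)\subseteq\Gamma(E_n)$. By Lemma 3.2, this reads $E\subseteq E_{n+1}$.

*The equivalence relation $E_*$ is a bisimulation.* Let $sE_*t$, so that $s\,\Gamma(E_n)\,t$ for every $n$. The reward distributions agree by (2). For any state $u$, the sets $[u]_{E_n}$ decrease to $[u]_{E_*}$. Countable additivity and (2) therefore give, for every action $a$,
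$$P(s,a)([u]_{E_*})=\lim_n P(s,a)([u]_{E_n})=\lim_n P(t,a)([u]_{E_n})=P(t,a)([u]_{E_*}).$$

Thus $E_*$ is the largest bisimulation. It therefore equals $\sim$, and by Lemma 3.2 it is the coarsest fixed point of $\Gamma$. $\square$

This completes the proof of the main theorem. CPP also show that one round of splitting may not suffice (their Theorem 3.2). They state that no fixed number of rounds suffices, mentioning examples of exponential width. Stacking the familiar contrast between an early and a late random choice gives examples of linear size.

**Theorem 3.4.** *For every $n\ge0$ there is an MDP with one action and $3n+4$ states in which $E_n$ is strictly coarser than $\sim$.*

*Proof.* Take an absorbing state $g$ with reward $1$. For $0\le k\le n$, take a *level* of three states $x_k,y_k,m_k$ with reward $0$. Omitting the action, set
$$P(x_0)=\delta_g,\qquad P(y_0)=\delta_{y_0},\qquad P(m_k)=\tfrac12P(x_k)+\tfrac12P(y_k),$$
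and, for $k<n$,
$$P(x_{k+1})=\delta_{m_k},\qquad P(y_{k+1})=\tfrac12\delta_{x_k}+\tfrac12\delta_{y_k}.$$
We show by induction that the states of level $k$ are $E_k$-equivalent and pairwise non-bisimilar. The states of level $0$ have equal rewards, and they enter the $\sim$-class $\{g\}$ with probabilities $1,0,\frac12$.

Assume the claim for level $k$. The states of level $k+1$ enter the $\sim$-class of $m_k$ with probabilities $1,0,\frac12$, so no two are bisimilar. From each of them, the first two rewards are $0$, the state $s_1$ lies in level $k$, and $s_2$ has distribution $P(m_k)$. For each $j\le k$, level $k$ lies in a single $E_j$-class, so the three states have the same $E_j$-trajectory distributions. Being $E_0$-equivalent, they are in turn equivalent under $E_1,\dots,E_{k+1}$. $\square$

## 4 Equivalences under Partial Observability

We include the POMDP results of CPP for completeness, and claim no new idea for Theorem 4.3. The cancellation in its proof is that of their Lemma 4.4, and the other direction supplies an argument they omit. Related bisimulations on distributions are studied by Doyen *et al.* [2008], Jansen *et al.* [2012] and Hermanns *et al.* [2014].

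**Definition 4.1.** A **POMDP** is an MDP together with a finite observation set $\Omega$ and a map $O:S\times A\to\mathrm{Dist}(\Omega)$. Entering $s'$ by action $a$ produces an observation drawn from $O(s',a)$. A **belief** is an element of $\mathrm{Dist}(S)$.

The observation probability $\Pr(\omega\mid b,a)$ and, when it is positive, the updated belief $\tau(b,a,\omega)$ are determined by
$$\Pr(\omega\mid b,a)\,\tau(b,a,\omega)(s')=\sum_s b(s)P(s,a)(s')O(s',a)(\omega).$$
For an output $y=(r,\omega)$, put
$$q(b,a)(y)=\Pr(\omega\mid b,a)\sum_s b(s)R(s,a)(r),\qquad b_{a,y}=\tau(b,a,\omega).$$
Following the factorization in the proof of CPP's Lemma 4.4, output sequences have probabilities
$$\Pr(y\beta\mid b,a\theta)=q(b,a)(y)\,\Pr(\beta\mid b_{a,y},\theta). \tag{3}$$
Here $\theta$ is an action sequence of the same length as $\beta$. The empty sequence has probability $1$, and the right side is $0$ when its first factor is $0$.

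**Definition 4.2.** Two beliefs are **trajectory equivalent** if all their probabilities (3) agree. A relation $E$ on beliefs is a **strong belief bisimulation** if $bEc$ implies, for every action $a$:

1. $q(b,a)=q(c,a)$, that is, the reward distributions agree and the observation distributions agree;
2. $b_{a,y}\,E\,c_{a,y}$ whenever $q(b,a)(y)>0$.

An equivalence relation $E$ is a **weak belief bisimulation** if $bEc$ implies, for every $a$, condition 1 and equal probabilities of updating into each $E$-class. Two beliefs are strongly (or weakly) **bisimilar** if a relation of the corresponding kind relates them.

**Theorem 4.3** (CPP, Corollary 4.8 and Theorem 4.9). *Strong bisimilarity of beliefs coincides with trajectory equivalence.*

*Proof.* Let $b$ and $c$ be trajectory equivalent. Taking $\beta$ empty in (3) gives $q(b,a)=q(c,a)$. Cancelling this factor when it is positive shows that $b_{a,y}$ and $c_{a,y}$ are trajectory equivalent. So trajectory equivalence is a strong belief bisimulation.

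Conversely, let a strong belief bisimulation relate $b$ and $c$. Expand (3) from both along the same actions and outputs. The two beliefs stay related, so the products agree factor by factor until the sequence ends or a common factor is $0$. $\square$

**Theorem 4.4** (CPP, Lemma 4.7 and Theorem 4.10). *Strongly bisimilar beliefs are weakly bisimilar. Weakly bisimilar beliefs can fail to be trajectory equivalent.*

*Proof.* By Theorem 4.3 and its proof, strong bisimilarity is both an equivalence relation and a strong belief bisimulation. From two related beliefs, each possible output has the same probability and leads to the same class. Summing over outputs proves the first claim.

For the second, take one action, reward $0$, and states $s$, $t$ and $(i,j)$ for $i,j\in\{0,1\}$. State $(i,j)$ shows observation $i$ on entry and moves to $(j,j)$. State $s$ moves uniformly to $(0,0)$ or $(1,1)$, and $t$ moves uniformly to $(0,1)$ or $(1,0)$.

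Form the classes $\{\delta_s,\delta_t\}$ and $D_j=\{\delta_{(0,j)},\delta_{(1,j)}\}$ for $j=0,1$, leaving all other beliefs as singletons. Both members of $D_j$ observe $j$ next and update to $\delta_{(j,j)}$. Both $\delta_s$ and $\delta_t$ observe a fair bit and enter each $D_j$ with probability $\frac12$. So these classes form a weak belief bisimulation. Yet the first two observations always agree from $s$ and always differ from $t$. $\square$

The convention (3) matters. It draws each reward afresh from the current belief. If rewards are instead read from the hidden run, Theorem 4.3 is false for the bisimulation defined above.

To see this, take one action, one observation and three absorbing states $h_0,h_1,z$. State $h_i$ pays $i$, and $z$ pays a fresh fair bit at each step. The beliefs $\frac12(\delta_{h_0}+\delta_{h_1})$ and $\delta_z$ have the same $q$ and are fixed by $\tau$, so they are strongly bisimilar. But the hidden run yields the reward sequence $0,1$ with probability $0$ from the first belief and $\frac14$ from the second.

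The repair is to condition on rewards too, as Izadi and Precup [2005] do. Redefine $q$ and the updated belief by
$$q(b,a)(r,\omega)\,b_{a,(r,\omega)}(s')=\sum_s b(s)R(s,a)(r)P(s,a)(s')O(s',a)(\omega),$$
and read condition 1 as equality of these joint distributions. Conditioning on the first output shows that the hidden run satisfies (3). The proof of Theorem 4.3 uses only (3), so it applies unchanged.

## 5 Discussion and Future Work

The main theorem needs three elementary facts. Trajectories over a bisimulation have product probabilities, coarsening a partition only discards information, and probabilities pass to decreasing limits of sets.

The proof that $E_*$ is a bisimulation uses only trajectories of length one. Hence the same proof works if each round tests trajectories only up to some positive length, which may vary between rounds. Length one gives ordinary partition refinement [Givan *et al.*, 2003].

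CPP ask how many rounds are needed. For finite $S$, every round before the fixed point adds a class, so $|S|-1$ rounds suffice. Theorem 3.4 shows that linearly many can be necessary. We have not determined the best constant.

Like CPP, we have worked with discrete distributions. For continuous transition kernels, the probabilities of individual classes no longer determine the dynamics, so an extension would have to start from a different definition of bisimulation.
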